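\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\title{On an Elementary Convergence Proof for the Regularized Alternating Least Squares Algorithm for Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
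In this paper, we give an elementary proof of the theorem of Wang, Navasca and Kindermann that every bounded sequence of regularized alternating least squares (RALS) iterates converges to a critical point. Earlier proofs quote the {\L}ojasiewicz gradient inequality and so depend on real analytic or semialgebraic geometry. We use an identity instead: for a nonzero polynomial $g$, the reciprocal $1/g$ is a polynomial in $\x$ and $\nabla g/g$. The identity is obtained by differentiating one determinant and applying the Cayley--Hamilton theorem. Evaluating it at the iterates gives the convergence.
\end{abstract}

\noindent\textbf{Key words.} alternating least squares, tensor approximation, global convergence, logarithmic derivative

\smallskip
\noindent\textbf{AMS subject classifications.} 15A69, 65K05

\section{Introduction}
Approximating a tensor $\mathcal{T}\in\R^{I\times J\times K}$ by a sum of $r$ outer products leads to the problem
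\[
\text{minimize}\quad \frac12\Big\|\mathcal{T}-\sum_{s=1}^r\mathbf{a}_s\circ\mathbf{b}_s\circ\mathbf{c}_s\Big\|_F^2
\quad\text{over}\quad \mathbf{a}_s\in\R^I,\ \mathbf{b}_s\in\R^J,\ \mathbf{c}_s\in\R^K .
\]
The infimum need not be attained \cite{silva}, and the critical points are not isolated, because the factors can be rescaled. It is therefore not evident that the iterates of a descent method converge, even when they stay bounded.

The regularized alternating least squares (RALS) algorithm \cite{navasca,li} minimizes over the three groups of factors in turn, with a proximal term in each subproblem. Li, Kindermann and Navasca \cite{li} proved that its limit points are critical. Wang, Navasca and Kindermann \cite[Section 5]{wang} proved that the whole sequence converges whenever it is bounded. They follow the scheme of \cite{ab,abs,xu}: the limit set is compact and connected, the {\L}ojasiewicz inequality \cite{loj} holds uniformly around it, and a recursion between consecutive step lengths can then be summed. They also point out the shorter route through the theorem of Absil, Mahony and Andrews \cite{absil}, which Uschmajew \cite{uschmajew} took for related alternating methods.

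In all these proofs of convergence of the whole sequence, the hard step is the {\L}ojasiewicz inequality, and it is quoted. Its proofs use semianalytic or subanalytic sets \cite{loj,bm}, or resolution of singularities \cite{feehan}. For polynomials, the usual argument combines the Tarski--Seidenberg theorem, curve selection and Puiseux expansions; see \cite{bcr} for these tools and \cite{dk} for explicit exponents. A recent elementary treatment \cite[Appendix A]{yoshizawa} covers at most three variables. Closest to our approach is the work of Lejeune-Jalabert and Teissier \cite{ljt}, who express {\L}ojasiewicz inequalities as relations of integral dependence by means of normalized blow-ups and valuations; see also \cite[Section 7.1]{hs} and \cite{ha}.

In this paper, we prove the convergence theorem, hard step included, with none of these tools. We show by a short matrix computation that every nonzero polynomial $g$ satisfies
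\begin{equation}\label{intro}
1/g=P(\x,\nabla g/g)
\end{equation}
for some polynomial $P$. Because this is a global identity, we need no information on the limit set or the critical set, and no covering argument. Besides calculus and linear algebra, we use only textbook facts on polynomial rings. The two main ones are proved in a few lines in Appendix \ref{app}.

The identity (\ref{intro}) is a global form of the known integral dependence of a function on its partial derivatives \cite{ljt,hs}, and we do not claim it as a new fact. Our computation is a matrix version of a classical principle behind Abel's theorem \cite{griffiths}: the trace of a regular differential is regular, while the trace of $dg/g$ is the logarithmic differential of the norm of $g$. What we contribute is the direct derivation of (\ref{intro}) from this principle, which we have not seen elsewhere, and its use for convergence. The descent estimates and the final telescoping sum are standard, and we take them in the form used in \cite{absil,uschmajew}.

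Section 2 recalls the algorithm and its descent estimates. Section 3 proves the identity, and Section 4 deduces the convergence theorem and discusses the rate. Section 5 contains conclusions and an open question.

\section{The RALS algorithm and its descent estimates}
Collect the vectors $\mathbf{a}_s,\mathbf{b}_s,\mathbf{c}_s$ as the columns of matrices $\A,\B,\CC$. We regard $\x=(\A,\B,\CC)$ as a point of $\R^N$, $N=r(I+J+K)$, with the Euclidean norm. The residual function
\[
f(\x)=\frac12\sum_{i,j,k}\Big(t_{ijk}-\sum_{s=1}^r a_{is}b_{js}c_{ks}\Big)^2
\]
is a nonnegative polynomial. For a fixed $\lambda>0$ and any starting point $\x^{(0)}$, the RALS algorithm computes $\x^{(n)}=(\A^{(n)},\B^{(n)},\CC^{(n)})$ by
\begin{equation}\label{rals}
\begin{aligned}
\A^{(n+1)}&=\operatorname*{arg\,min}_{\A}\ f(\A,\B^{(n)},\CC^{(n)})+\tfrac{\lambda}{2}\|\A-\A^{(n)}\|_F^2,\\
\B^{(n+1)}&=\operatorname*{arg\,min}_{\B}\ f(\A^{(n+1)},\B,\CC^{(n)})+\tfrac{\lambda}{2}\|\B-\B^{(n)}\|_F^2,\\
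\CC^{(n+1)}&=\operatorname*{arg\,min}_{\CC}\ f(\A^{(n+1)},\B^{(n+1)},\CC)+\tfrac{\lambda}{2}\|\CC-\CC^{(n)}\|_F^2.
\end{aligned}
\end{equation}
Each objective is a strongly convex quadratic, so the iteration is well defined. We write $\delta_n=\|\x^{(n+1)}-\x^{(n)}\|$ for the step length.

\begin{lemma}\label{descent}
If $\{\x^{(n)}\}_{n\in\mathbb{N}}$ is bounded, there is a constant $\mu>0$ such that, for all $n$,
\begin{equation}\label{est}
f(\x^{(n)})-f(\x^{(n+1)})\ge\tfrac{\lambda}{2}\,\delta_n^2
\qquad\text{and}\qquad
\|\nabla f(\x^{(n)})\|\le\mu\,\delta_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\z_0=\x^{(n)}$, and let $\z_i$ be the point reached after the first $i$ lines of (\ref{rals}), so that $\z_3=\x^{(n+1)}$. The three increments lie in different blocks, hence $\sum_i\|\z_i-\z_{i-1}\|^2=\delta_n^2$. Denote by $\nabla_i$ the gradient in the $i$-th block. Minimality in the $i$-th subproblem gives
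\[
f(\z_i)+\tfrac{\lambda}{2}\|\z_i-\z_{i-1}\|^2\le f(\z_{i-1}),
\qquad
\|\nabla_i f(\z_i)\|=\lambda\|\z_i-\z_{i-1}\|\le\lambda\delta_n .
\]
Summing the first relation over $i$ proves the first estimate. A closed cube containing all the iterates also contains the points $\z_i$, and $\nabla f$ has a Lipschitz constant $L$ on it. Since $\|\z_i-\z_0\|\le\delta_n$, we get $\|\nabla_i f(\z_0)\|\le(\lambda+L)\delta_n$. So the second estimate holds with $\mu=\sqrt3(\lambda+L)$.
\end{proof}

\section{An identity for logarithmic derivatives}
To turn rational functions into matrices, we need the following two facts \cite{lang}. Neither involves derivatives or inequalities, and both are proved in Appendix \ref{app}.

\begin{lemma}\label{textbook}
$(i)$ (Noether normalization) Let $\cR=\R[y_1,\dots,y_s]$ be the ring generated over $\R$ by finitely many rational functions. There are algebraically independent $u_1,\dots,u_d\in\cR$ and elements $w_1,\dots,w_p\in\cR$ such that $\cR=\sum_{k=1}^p\R[u_1,\dots,u_d]\,w_k$.

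$(ii)$ Let $\mathbb{K}$ be a field, $u$ an indeterminate, and $w_1,\dots,w_p$ vectors in a vector space over $\mathbb{K}(u)$. Then the module $\sum_{k=1}^p\mathbb{K}[u]\,w_k$ is generated over $\mathbb{K}[u]$ by vectors that are linearly independent over $\mathbb{K}(u)$.
\end{lemma}

We will represent $g$ by a matrix with polynomial entries and show that its determinant divides its own derivative. The determinant is then constant, so $g$ can be inverted without introducing denominators.

\begin{proposition}\label{identity}
For every nonzero $g\in\R[x_1,\dots,x_N]$, there is a real polynomial $P$ in $2N$ variables such that
\begin{equation}\label{id}
\frac{1}{g(\x)}=P\Big(\x,\frac{\nabla g(\x)}{g(\x)}\Big)\qquad\text{whenever }g(\x)\ne0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $\xi_i=(\partial_i g)/g$ and $\cR=\R[x_1,\dots,x_N,\xi_1,\dots,\xi_N]$, a subring of the field $\R(\x)$. We have to show that $1/g\in\cR$.

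Take $\uu=(u_1,\dots,u_d)$ and $w_1,\dots,w_p$ from Lemma \ref{textbook}$(i)$. Here $d\ge1$, as $\cR$ has infinite dimension over $\R$. Let $\F=\R(\uu)$ and $V=\sum_k\F w_k\subset\R(\x)$. This finite-dimensional vector space over $\F$ contains $\cR$ and is stable under multiplication by $\cR$. Let
\[
\chi(t)=t^q+\gamma_1t^{q-1}+\dots+\gamma_q,\qquad\gamma_k\in\F,
\]
be the characteristic polynomial of multiplication by $g$ on $V$. This map is injective, so $\gamma_q\ne0$. The Cayley--Hamilton theorem, applied to the vector $1\in V$, gives $\chi(g)=0$, that is,
\begin{equation}\label{ch}
\frac1g=-\frac{1}{\gamma_q}\big(g^{q-1}+\gamma_1g^{q-2}+\dots+\gamma_{q-1}\big).
\end{equation}
It suffices to show that all $\gamma_k$ lie in $\R[\uu]$ and that $\gamma_q$ is a real constant. We check this one variable at a time.

Fix $j$, and let $\cD_j=\R(u_i:i\ne j)[u_j]$ be the ring of elements of $\F$ that are polynomial in $u_j$. By Lemma \ref{textbook}$(ii)$, the module $\sum_k\cD_jw_k$ is generated over $\cD_j$ by a basis of $V$. This module is stable under multiplication by any $h\in\cR$. Hence the matrix $\M(h)$ of that multiplication, in this basis, has entries in $\cD_j$. In particular $\gamma_1,\dots,\gamma_q\in\cD_j$.

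Since $h\mapsto\M(h)$ is a homomorphism of $\R$-algebras, the matrices $\X_i=\M(x_i)$ commute, and $\GG=\M(g)$ satisfies
\[
\GG=g(\X_1,\dots,\X_N),\qquad \GG^{-1}(\partial_ig)(\X_1,\dots,\X_N)=\M(\xi_i).
\]
Let a prime denote $\partial/\partial u_j$ on $\F$, applied entrywise to matrices. As $\gamma_q=\pm\det\GG$, Jacobi's formula for the derivative of a determinant gives
\begin{equation}\label{jacobi}
\frac{\gamma_q'}{\gamma_q}=\tr(\GG^{-1}\GG')
=\sum_{i=1}^N\tr\big(\GG^{-1}(\partial_ig)(\X_1,\dots,\X_N)\,\X_i'\big)
=\sum_{i=1}^N\tr\big(\M(\xi_i)\X_i'\big)\in\cD_j .
\end{equation}
For the second equality, differentiate each monomial of $g(\X_1,\dots,\X_N)$ by the product rule, and move the differentiated factor to the last place by cyclicity of the trace. All the other factors, including $\GG^{-1}$, commute with one another.

By (\ref{jacobi}), $\gamma_q$ is a nonzero polynomial in $u_j$ that divides its own derivative. Comparing degrees gives $\gamma_q'=0$. This holds for every $j$, so $\gamma_q$ is a real constant. Finally, each $\gamma_k$ lies in every $\cD_j$, so its denominator in lowest terms involves none of the $u_j$. Thus $\gamma_k\in\R[\uu]\subset\cR$, and (\ref{ch}) shows that $1/g\in\cR$.
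\end{proof}

For example, let $N=1$ and $g=x^2$, so that $\xi=2/x$. We may take $u=x+\xi/2$ and the basis $1,x$. Then $\X=\left(\begin{smallmatrix}0&-1\\1&u\end{smallmatrix}\right)$, the determinant of $\GG=\X^2$ is the constant $1$, and (\ref{ch}) reads $1/g=u^2-2-g$.

\section{Global convergence of the RALS iterates}
We can now prove the theorem of \cite[Section 5]{wang} under its original hypotheses.

\begin{theorem}\label{main}
For any $\mathcal{T}$, $r$ and $\lambda>0$, every bounded sequence $\{\x^{(n)}\}_{n\in\mathbb{N}}$ produced by (\ref{rals}) satisfies $\sum_n\|\x^{(n+1)}-\x^{(n)}\|<\infty$ and converges to a critical point $\x^*$ of $f$.
\end{theorem}

\begin{proof}
By (\ref{est}), the values $f(\x^{(n)})$ decrease to a limit $\underline f\ge0$. Put $g=f-\underline f$ and $e_n=g(\x^{(n)})$, so that $e_n\downarrow0$. If some $e_n$ is zero, then (\ref{est}) shows that the sequence stays at a critical point from that index on. So assume that $e_n>0$ for all $n$.

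Take $P(\x,\y)$ from Proposition \ref{identity}, and let $m\ge2$ be an upper bound for its degree in $\y$. Since the iterates are bounded, there is $\kappa>0$ with $|P(\x^{(n)},\y)|\le\kappa\max\{1,\|\y\|\}^m$ for all $n$ and $\y$. Evaluating (\ref{id}) at $\x^{(n)}$ and using (\ref{est}), we obtain
\[
\frac1{e_n}\le\kappa\max\Big\{1,\frac{\mu\delta_n}{e_n}\Big\}^m .
\]
For large $n$ the left side exceeds $\kappa$, so the maximum is its second entry. With $\nu=\kappa^{1/m}\mu$, this means
\begin{equation}\label{step}
e_n^{1-1/m}\le\nu\,\delta_n .
\end{equation}
For these $n$, the concavity of $t^{1/m}$, together with (\ref{est}) and (\ref{step}), gives
\begin{equation}\label{tele}
e_n^{1/m}-e_{n+1}^{1/m}\ \ge\ \frac{e_n-e_{n+1}}{m\,e_n^{1-1/m}}\ \ge\ \frac{\lambda}{2m\nu}\,\delta_n .
\end{equation}
The left side telescopes, so $\sum_n\delta_n<\infty$. Hence $\x^{(n)}$ converges to a point $\x^*$, and $\|\nabla f(\x^*)\|\le\lim_n\mu\delta_n=0$.
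\end{proof}

Inequality (\ref{step}) is the estimate for which earlier proofs invoke the {\L}ojasiewicz inequality. Here its exponent $\theta=1-1/m$ comes from the degree of a polynomial. The linear or sublinear rates discussed in \cite{wang} follow in the usual way \cite{ab}. Indeed, with $\rho=\lambda/(2\nu^2)$, we have for large $n$
\[
\|\x^{(n)}-\x^*\|\le\frac{2m\nu}{\lambda}\,e_n^{1/m},\qquad e_n-e_{n+1}\ge\rho\,e_n^{2-2/m}.
\]
If $m=2$, the error therefore decays geometrically. If $m>2$, put $\beta=1-2/m$. Convexity gives $e_{n+1}^{-\beta}-e_n^{-\beta}\ge\beta e_n^{-\beta-1}(e_n-e_{n+1})\ge\beta\rho$, whence $\|\x^{(n)}-\x^*\|=O(n^{-1/(m-2)})$.

\section{Conclusions and outlook}
We have derived the convergence of bounded RALS sequences from the trace computation (\ref{jacobi}) and the telescoping inequality (\ref{tele}). The proof of Theorem \ref{main} uses only boundedness, the estimates (\ref{est}) and the fact that $f$ is a polynomial. It therefore applies to tensors of any order, and to any other method that satisfies (\ref{est}) for a polynomial objective. It does not cover general analytic objectives, which RALS does not require. It would be interesting to find $P$ explicitly for the tensor residual, since a bound on its degree gives a bound on the convergence rate.

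\appendix
\section{Two facts on polynomial rings}\label{app}
For completeness, we recall the standard proofs of the two parts of Lemma \ref{textbook}.

\begin{proof}[Proof of $(i)$]
We use induction on $s$. If $y_1,\dots,y_s$ are algebraically independent, which includes the case $s=0$, take $u_i=y_i$ and $w_1=1$. Otherwise $Q(y_1,\dots,y_s)=0$ for a real polynomial $Q$ of degree $\ell\ge1$. Let $Q_\ell$ be its homogeneous part of degree $\ell$. Choose real numbers $\alpha_i$ with $Q_\ell(\alpha_1,\dots,\alpha_{s-1},1)\ne0$, and put $z_i=y_i-\alpha_iy_s$ for $i<s$. The polynomial
\[
t\mapsto Q(z_1+\alpha_1t,\dots,z_{s-1}+\alpha_{s-1}t,\,t)
\]
vanishes at $t=y_s$ and has degree $\ell$, with a nonzero real leading coefficient. Hence $\cR=\sum_{k=0}^{\ell-1}\R[z_1,\dots,z_{s-1}]\,y_s^k$. Now apply the induction hypothesis to $\R[z_1,\dots,z_{s-1}]$.
\end{proof}

\begin{proof}[Proof of $(ii)$]
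Choose a basis of the span of the $w_k$, scaled so that the coordinates of all $w_k$ lie in $\mathbb{K}[u]$. Write these coordinates as the columns of a matrix. The Euclidean algorithm, applied to one row after another, brings this matrix to column echelon form. It only exchanges columns and adds a polynomial multiple of one column to another, so it preserves the module generated by the columns. The nonzero columns of the result are linearly independent over $\mathbb{K}(u)$.
\end{proof}

\end{document}
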